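# Why shallow networks can need superlinear width to be uncertain away from the training data, and how much width suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier should be confident near its training data and undecided away from it. Hein, Andriushchenko and Bitterwolf proved that RBF networks have the second property, that non-degenerate ReLU networks lack it, and asked for neural networks with a comparable guarantee. We bound the worst-case cost of such a guarantee for one hidden layer. Take $N$ points in $\mathbb R^d$ from two classes at Euclidean distance at least $2r$. Require confidence at least $0.9$ in the correct class within distance $\rho\le r/4$ of the data, and confidence at most $0.6$ at distance $r$ or more. An RBF network achieves this with $N$ units. For large $N$ and $d\ge\log N$, we show that the worst-case width of a ReLU network with unrestricted weights is
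$$d^{\Theta(1)}\,N^{1+\Theta(\rho^2/r^2)}.$$
The lower bound on the exponent of $N$ holds for every continuous activation function, already for linearly separable data.

## 1. Introduction

The confidence of a classifier is often used to decide whether its prediction can be trusted. For this purpose it has to drop on inputs unlike anything seen in training, while staying high under small perturbations of the training points. We ask how large a network must be to do both.

Hein et al. [9] showed that a ReLU network satisfying a non-degeneracy condition becomes arbitrarily confident along almost every ray. They contrasted this with RBF networks, whose confidence is nearly uniform beyond an explicit distance from the data, and posed the problem of obtaining such a guarantee for neural networks. Subsequent solutions add a density model [13], a separate detector [12] or a Bayesian treatment of the weights [10]. For plain networks with one hidden layer and $d\geq 2$, no nonzero function is integrable or vanishes at infinity [19, 18]. Nevertheless, these networks approximate every continuous function vanishing at infinity uniformly on $\mathbb R^d$ [18]. A wide enough network which violates the non-degeneracy condition can therefore imitate an RBF network. Quantitative results are available for a single bump [21] and for $L^p$ approximation with two hidden layers [14].

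The dependence of the width on the number $N$ of training points has been studied for memorization. Interpolating points in general position takes $O(\lceil N/d\rceil)$ ReLU units [3]. The law of robustness, conjectured in [4] and proved up to logarithms for polynomially bounded weights [5] and for arbitrary ReLU weights [17], says that smooth interpolation of generic data takes about one unit per point. For well-separated data on a sphere, $O(N)$ units also suffice [4, 17]. These results do not constrain the network far away from the data.

We show that this constraint can make one unit per point insufficient by a power of $N$. In the setting of the abstract, with $t=\rho/r\le1/4$, large $N$ and $d\ge\log N$, the worst-case width $n^*$ satisfies
$$\max\Big\{Nd,\ \frac{c\,N^{1+t^2/700}}{\log^8N}\Big\}\ \le\ n^*\ \le\ C\,d\,N^{1+8t^2}\log^3(dN).\tag{1}$$
We are not aware of an earlier bound on this width which is superlinear in $N$. It comes from an overconfidence theorem in which a bound on the width replaces the non-degeneracy condition. That theorem covers almost all labelings of any $5^d$ to $10^d$ points in a ball. The upper bound holds for every training set with separated classes, whatever its diameter.

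## 2. RBF networks need one unit per training point

Norms are Euclidean unless indicated, $B(x,\rho)$ is a closed ball, and $B_R=B(0,R)$. Logarithms are natural, and $c,C$ are positive absolute constants which may change from line to line.

A classifier $f:\mathbb R^d\to\mathbb R^K$ has confidences $p_k=e^{f_k}/\sum_le^{f_l}$. For a training set $(x_i,y_i)_{i=1}^N$ put $r_{\min}(x)=\min_i\|x-x_i\|$. The *class distance* is the smallest distance between points with different labels.

**Definition 2.1.** Let $0\le\rho<r$ and $0<\epsilon<1/2$. A classifier is *$(\rho,r,\epsilon)$-reliable* if

- (i) $p_{y_i}(x)\ge1-\epsilon$ for all $i$ and all $x\in B(x_i,\rho)$;
- (ii) $|p_k(x)-1/K|\le\epsilon$ for all $k$ and all $x$ with $r_{\min}(x)\ge r$.

Condition (ii) is the conclusion of [9, Theorem 3.2]. Suppose that the class distance is at least $2r$, and let $\lambda=2\log(K/\epsilon)$. The RBF logit
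$$f_k(x)=\lambda e^{\gamma\rho^2}\sum_{i:\,y_i=k}e^{-\gamma\|x-x_i\|^2}$$
is at least $\lambda$ on the balls of class $k$. It is at most $\lambda Ne^{-\gamma(r^2-\rho^2)}$ at distance $r$ or more from that class. For large $\gamma$ this network with $N$ units is thus reliable.

For $\rho\le r/4$, two hidden ReLU layers with $O(Nd)$ units also suffice. By [8] there is a matrix $W$ with $O(d)$ rows and $\|x\|\le\|Wx\|_1\le2\|x\|$. Using tent functions as in [19, 14], take
$$f_k(x)=\frac{2\lambda}r\sum_{i:\,y_i=k}\max\{0,\ r-\|W(x-x_i)\|_1\}.$$

Our subject is networks of the same depth as an RBF network. A *shallow network of width $n\geq1$* has the form
$$f_k(x)=a_{k0}+\sum_{j=1}^na_{kj}\,\sigma(\langle w_j,x\rangle+b_j),$$
with a continuous activation $\sigma$ and arbitrary real parameters. It is a ReLU network if $\sigma(s)=\max\{0,s\}$.

For lower bounds we take $K=2$ and $\epsilon=0.1$, and write $h=f_1-f_2$. Then (i) says that $h\ge\log9$ on the balls of class 1 and $h\le-\log9$ on those of class 2. Condition (ii) says that $|h(x)|\le\log1.5$ whenever $r_{\min}(x)\ge r$.

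## 3. Why shallow networks need more than one unit per training point

We state the results here and prove them in Appendix A. The first obstruction needs no robustness. A ReLU unit is constant along a hyperplane, so a peak of confidence built from fewer than $d$ units reappears arbitrarily far away.

**Theorem 3.1.** *Let $x_i=2ri\,e_1\in\mathbb R^d$ for $i=1,\dots,N$, with any labels in $\{1,2\}$. Every $(0,r,0.1)$-reliable shallow ReLU network has width at least $Nd$.*

The second obstruction applies to all continuous activations and rests on a Fourier estimate. Write $\hat u(\omega)=\int u(x)e^{-i\langle\omega,x\rangle}dx$. The *spectrum* of a function of polynomial growth is the support of its distributional Fourier transform. Define $\Lambda$ by letting $\Lambda(\|x\|)$ be the average of $e^{i\langle\omega,x\rangle}$ over $\omega\in B_1$.

As exploited by Eldan and Shamir [7], a shallow network multiplied by a band-limited window has its spectrum in thin tubes around lines. We combine this with the uncertainty principle argument of Donoho and Stark [6]. A bound which holds only far away then controls the whole function.

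**Lemma 3.1.** *Let $d$ be sufficiently large, $R>0$ and $n\le25^d$. Let $g$ be bounded and continuous, with spectrum within distance $1/(dR)$ of a union of $n$ lines through the origin. Suppose that $|g(x)|\le M$ for $\|x\|\ge R$, and put $u(x)=g(x)\Lambda(\|x\|/R)$. Then $u\in L^2$, and every nonincreasing $\psi:[0,\infty)\to[0,\infty)$ satisfies*
$$\Big((2\pi)^{-d}\int|\hat u(\omega)|\,\psi(\|\omega\|)\,d\omega\Big)^2\le11\,nM^2R\sqrt d\int_0^\infty\psi(s)^2ds.$$

The important point is that $n$ enters linearly on the right. This leads to our main theorem.

**Theorem 3.2.** *Let $d$ be sufficiently large, $5^d\le N\le10^d$, and $x_1,\dots,x_N\in B_1\subset\mathbb R^d$. All but a fraction at most $e^{-N/10}$ of the sets $S\subseteq\{1,\dots,N\}$ have the following property.*

*Let $0<\rho\le1$, $R\ge2$ and $M\ge1$. Let $h$ be a scalar shallow network of width $n$ with $h\ge1$ on $B(x_i,\rho)$ for $i\in S$ and $h\le1/2$ on $B(x_i,\rho)$ for $i\notin S$. If*
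$$nM^2R\le10^{-5}\rho^3d^{-6}\,N\,e^{\rho^2d/10},\tag{2}$$
*then $|h(z)|>M$ for some $z$ with $\|z\|\ge R$. If moreover $h$ is $L$-Lipschitz on $\mathbb R^d$ with $L\ge1$, then $z$ can be chosen with $\|z\|\le d^2R\lceil\log(LR)\rceil$.*

The factor $e^{\rho^2d/10}$ arises as follows. On the data, low frequencies are almost polynomials of degree $d$, and these realize few labelings. High frequencies are damped exponentially by averaging over a ball of radius $\rho$. A robust fit therefore needs a large amount of Fourier mass, which by Lemma 3.1 forces a large width or large logits far away.

The points outside $S$ need not be training points. If we leave them out, condition (ii) forces the network to be small around them. The cost then remains even when the classification task is trivial.

**Corollary 3.1.** *Let $N$ be sufficiently large, $d\ge\log N$, $r>0$ and $0<t\le1/4$. There is a two-class training set of $N$ points in $\mathbb R^d$ with class distance at least $2r$ such that:*

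- *an affine classifier satisfies (i) with $\rho=tr$ and $\epsilon=0.1$;*
- *every $(tr,r,0.1)$-reliable shallow network has width at least $c\,t^3N^{1+t^2/700}/\log^6N$.*

The overconfidence theorem of [9] needs an unbounded domain. Theorem 3.2 locates the point $z$ for Lipschitz networks, so it also applies in $[0,1]^d$ when the data occupy a small ball.

**Corollary 3.2.** *There is $\kappa>0$ such that for every $A\ge2$ and all sufficiently large $d$ there are $N=5^d$ points in a ball of radius $d^{-4}$ in $[0,1]^d$ with the following properties, where $K=2$, $\rho=d^{-4}/200$ and $\epsilon=0.1$.*

- *For every labeling, some shallow ReLU network of width $N$ with $N^2$-Lipschitz $h$ satisfies (i).*
- *For all but a fraction at most $e^{-N/10}$ of the labelings, every shallow network of width at most $N^{1+\kappa}$ which satisfies (i), and whose $h$ is $N^A$-Lipschitz on $\mathbb R^d$, has confidence at least $1-\exp(-N^\kappa)$ at some $z\in[0,1]^d$. Here $r_{\min}(z)$ is at least the diameter of the training set.*

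## 4. Equilibrium Ridge Sampling

We now show that an excess exponent of order $\rho^2/r^2$ is also sufficient.

**Theorem 4.1.** *Let $K\ge2$, $0<\epsilon<1/2$, $0\le t\le1/4$ and $\theta=\epsilon/(8\log(K/\epsilon))$. Every training set of $N$ points in $\mathbb R^d$ with class distance at least $2r$ has a $(tr,r,\epsilon)$-reliable shallow ReLU network of width at most*
$$C\,d\,\theta^{-2}\,N\,(N/\theta)^{8t^2}\log^3(dN/\theta).$$

Like Barron [1] and Rahimi and Recht [16], we write a kernel expansion as an average of ridge functions and sample from it. The usual estimate is quadratic in the total weight of the expansion, which can be of order $N$ or more, and it depends on the size of the domain. Two changes avoid these losses.

First, we weight the kernels by the equilibrium measure of the union of the balls of a class, a classical object of potential theory [11]. Its energy equals its mass, and the energy controls the variance of the sampling. Second, we sample hat functions, each made of three ReLU units, with a density adapted to this measure. The resulting error is uniform on all of $\mathbb R^d$.

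Let $n^*(N,d,t)$ be the least $n$ such that every two-class training set of $N$ points in $\mathbb R^d$ with class distance at least $2r$ has a $(tr,r,0.1)$-reliable shallow ReLU network of width at most $n$. By scaling, this number does not depend on $r$.

**Corollary 4.1.** *For sufficiently large $N$, all $d\ge\log N$ and all $0\le t\le1/4$, the bounds (1) hold. In particular, with absolute implied constants,*
$$\log\frac{n^*(N,d,t)}N=\Theta\big(\log d+t^2\log N\big).$$

An RBF network with $\gamma=\rho^{-2}$ and bounded coefficients is nearly uniform beyond $r=O(\rho\sqrt{\log N})$ by [9, Theorem 3.2]. For $r\geq\rho\sqrt{\log N}$, Corollary 4.1 shows that the worst-case ReLU width is $Nd$ up to logarithmic factors. An RBF network can reduce $r$ to a constant multiple of $\rho$ without additional units, whereas a shallow ReLU network in general cannot. For $\log N\le d\le(\log N)^{O(1)}$, width $N(\log N)^{O(1)}$ suffices for all training sets exactly when $r/\rho=\Omega\big(\sqrt{\log N/\log\log N}\big)$.

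## 5. Conclusion

For separated classes and $\rho\le r/4$, the RBF guarantee of [9] can be obtained with a plain one-hidden-layer ReLU network of polynomial width. In dimension $d\ge\log N$, the worst-case exponent of $N$ exceeds one by $\Theta(\rho^2/r^2)$. No continuous activation removes this excess, while a second hidden layer does.

The superlinear bound is asymptotic. We have not optimized the constants $1/700$ and $8$, and the best constant remains open. So does the question whether the two lower bounds in (1) can be combined into one of order $d\,N^{1+\Omega(\rho^2/r^2)}$.

# Appendix

## A. Proofs

We use three groups of standard facts.

**Half-spaces.** By the Sauer–Shelah lemma, half-spaces cut at most $(N+1)^{m+1}$ subsets out of $N$ points in $\mathbb R^m$.

**Bessel functions.** One has $\Lambda(s)=\Gamma(d/2+1)(2/s)^{d/2}J_{d/2}(s)$. For large $d$,
$$|\Lambda(s)|\le1,\qquad\Lambda(s)\ge1-\frac{s^2}{2d+4}\qquad(s\ge0),\tag{3}$$
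$$|\Lambda(s)|\le\exp\Big(-\frac{s^2}{2d+4}\Big)\qquad(0\le s\le d/2),\tag{4}$$
$$|\Lambda(s)|\le(0.4\,d/s)^{d/2}\qquad(s>0).\tag{5}$$
Here (3) follows from the definition and $\cos a\ge1-a^2/2$. For (4), use $\Lambda(s)=\prod_k(1-s^2/j_k^2)$, where the positive zeros $j_k$ of $J_{d/2}$ exceed $d/2$ and satisfy $\sum_kj_k^{-2}=1/(2d+4)$ [20, Chapter 15]. Finally, (5) follows from $|J_{d/2}|\le1$ and Stirling's formula, since $1/e<0.4$.

**Relative deviations** [2, Theorem 5.1]. Suppose that a family of sets cuts at most $\mathcal S$ subsets out of any $2n$ points. Let $P_n$ be the empirical measure of $n$ independent samples from $P$, and put $\eta=\log(4\mathcal S/\delta)/n$. With probability at least $1-\delta$, all sets $E$ of the family satisfy $P(E)-P_n(E)\le2\sqrt{\eta P(E)}$. The same holds with $P$ and $P_n$ exchanged. Taking $\delta=1/4$, we obtain a sample for which
$$|P_n(E)-P(E)|\le2\sqrt{\eta P(E)}+4\eta\quad\text{for all }E.\tag{6}$$

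### A.1. Proof of Theorem 3.1

Put $D(x)=2h(x)-h(x+re_1)-h(x-re_1)$. The points $x_i\pm re_1$ have distance $r$ from the training set, so
$$|D(x_i)|\ge2\log9-2\log1.5>4\log1.5.$$

Say that a unit *belongs to $i$* if its pre-activation takes both positive and negative values on the segment from $x_i-re_1$ to $x_i+re_1$. These segments are collinear with disjoint interiors, so each unit belongs to at most one index. If $n<Nd$, then fewer than $d$ units belong to some $i$. Choose $v\ne0$ orthogonal to their weight vectors.

A unit with $\langle w_j,v\rangle=0$ contributes equally to $D(x_i)$ and $D(x_i+sv)$. A unit with $\langle w_j,v\rangle\ne0$ does not belong to $i$, so it is affine on the segment. For large $s$ it is also affine on the segment translated by $sv$, and it contributes zero to both expressions. Hence $D(x_i+sv)=D(x_i)$ for large $s$. But (ii) gives $|D(x_i+sv)|\le4\log1.5$ for large $s$, a contradiction. ∎

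### A.2. Proof of Lemma 3.1

Let $v_m$ be the volume of the unit ball in $\mathbb R^m$. We use the standard bounds $v_m^2\le(2\pi e/m)^m$ and $v_{d-1}\le\sqrt d\,v_d$.

The window $\varphi(x)=\Lambda(\|x\|/R)$ has Fourier transform $(2\pi R)^dv_d^{-1}\mathbf 1_{B_{1/R}}$. Thus $\|\varphi\|_{L^2}^2=(2\pi R)^d/v_d$, and $u=g\varphi\in L^2$.

Put $b=(1+1/d)/R$, and let $T_j$ be the set of points within distance $b$ of the $j$-th line. The spectrum of $u$ lies in the sum of the spectra of $g$ and $\varphi$, and hence in $T=\bigcup_jT_j$. Restricting $\hat u$ to the sets $T_j\setminus\bigcup_{l<j}T_l$ gives an orthogonal decomposition $u=\sum_ju_j$.

Fix $j$ and use orthogonal coordinates $(s,z)\in\mathbb R\times\mathbb R^{d-1}$ with $s$ along the $j$-th line. For almost every $s$, the spectrum of $u_j(s,\cdot)$ lies in the $(d-1)$-dimensional ball of radius $b$. Fourier inversion and Cauchy–Schwarz give, almost everywhere,
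$$|u_j(s,z)|^2\le(2\pi)^{1-d}v_{d-1}b^{d-1}\int|u_j(s,z')|^2dz'.$$
Integrating over all $s$ and over $\|z\|\le R$ yields $\|u_j\|_{L^2(B_R)}^2\le\beta\|u_j\|_{L^2}^2$, where
$$\beta=v_{d-1}^2\Big(\frac{bR}{2\pi}\Big)^{d-1}\le\Big(\frac{2e}{d-1}\Big)^{d-1}.$$
For large $d$ we have $n\beta\le1/2$. Therefore
$$\|u\|_{L^2(B_R)}^2\le n\sum_j\|u_j\|_{L^2(B_R)}^2\le\tfrac12\|u\|_{L^2}^2.$$
Since $|u|\le M|\varphi|$ outside $B_R$, it follows that $\|u\|_{L^2}^2\le2M^2(2\pi R)^d/v_d$.

As $\psi$ is nonincreasing,
$$\int_T\psi(\|\omega\|)^2d\omega\le2n\,v_{d-1}b^{d-1}\int_0^\infty\psi^2\le2e\,n\,v_{d-1}R^{1-d}\int_0^\infty\psi^2.$$
By Cauchy–Schwarz and Plancherel, the left side of the claimed inequality is at most
$$(2\pi)^{-d}\|u\|_{L^2}^2\int_T\psi(\|\omega\|)^2d\omega\le4e\,nM^2R\,\frac{v_{d-1}}{v_d}\int_0^\infty\psi^2.$$
The lemma follows from $4e<11$. ∎

### A.3. Proof of Theorem 3.2

Put $V=\sqrt{N/(4000d^2)}$. Call $S$ *exceptional* if there are a real polynomial $Q$ of degree at most $d$ and a signed measure $\nu$ on half-spaces, of total variation at most $V$, such that
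$$F(x)=Q(x)+\int\mathbf 1_H(x)\,d\nu(H)\tag{7}$$
satisfies $F(x_i)\ge0.9$ for $i\in S$ and $F(x_i)\le0.5$ for $i\notin S$. This notion depends only on the points. We show that few sets are exceptional, and that every $S$ for which the conclusion fails is exceptional.

**Step 1: few sets are exceptional.** We use Maurey's sampling argument [15]. Let $m=\lceil250V^2\rceil$, so that $m\le N/(12d^2)$ for large $d$.

Given (7), draw independent random functions $\xi_1,\dots,\xi_m$ as follows. Choose $H$ according to $|\nu|/V$ and take $\pm\mathbf 1_H$ with the sign of $\nu$ at $H$. With the remaining probability take the zero function. At each point, $F_m=Q+\frac Vm\sum_l\xi_l$ has mean $F$ and variance at most $V^2/m$. Chebyshev's inequality gives
$$\Pr\big(|F_m(x_i)-F(x_i)|\ge0.2\big)\le0.1.$$
Hence for some outcome the set $\{i:F_m(x_i)>0.7\}$ differs from $S$ in at most $N/10$ indices.

We count the possibilities, for large $d$.

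- On the data, each $\xi_l$ has at most $2(N+1)^{d+1}\le e^{3d^2}$ possible value vectors. This gives at most $e^{N/4}$ choices in total.
- The polynomials form a space of dimension $\binom{2d}d\le4^d$. For fixed $\xi_1,\dots,\xi_m$, the sets $\{i:F_m(x_i)>0.7\}$ are therefore cut out by half-spaces in dimension $4^d+1$. There are at most $(N+1)^{4^d+2}\le e^{N/200}$ of them, because $5^d\le N\le10^d$.
- By the entropy bound for binomial sums, there are at most $e^{0.326N}$ ways to change at most $N/10$ indices.

So at most $e^{0.581N}\le2^Ne^{-N/10}$ sets are exceptional.

**Step 2: localization.** Suppose that $h$ satisfies the hypotheses for $S$ but one of the two conclusions fails. Then $h$ is bounded or Lipschitz, so it is a tempered distribution.

For each $j$ choose a line through the origin containing $w_j$. The spectrum of $h$ lies in the union of these lines. Indeed, if $\omega_0$ is on none of them, choose $z_j\perp w_j$ with $\langle z_j,\omega_0\rangle=\pi$. The product of the difference operators with steps $z_1,\dots,z_n$ annihilates $h$. Thus $\prod_j(e^{i\langle z_j,\omega\rangle}-1)\,\hat h=0$, and the multiplier has no zero near $\omega_0$.

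If the first conclusion fails, put $\chi=1$. Otherwise $h$ is $L$-Lipschitz and $|h(x)|\le M$ for $R\le\|x\|\le R'$, where $\ell=\lceil\log(LR)\rceil\ge1$ and $R'=\ell d^2R$. In that case put
$$\chi(x)=\Lambda\big(\|x\|/(\ell dR)\big)^\ell.$$
Then $|\chi|\le1$ and $\chi$ has spectrum in $B_{1/(dR)}$. For $\|x\|\ge R'$, (5) gives
$$|h(x)\chi(x)|\le(M+L\|x\|)\Big(\frac{0.4R'}{\|x\|}\Big)^{\ell d/2}\le M(1+\ell d^2e^\ell)\,0.4^{\ell d/2}\le M,$$
where the last inequality holds for large $d$, uniformly in $\ell\ge1$.

In both cases $g=h\chi$ satisfies the assumptions of Lemma 3.1, since (2) implies $n\le25^d$. Let $u$ be as in that lemma. By (3), we have $0.9\le\chi(x)\Lambda(\|x\|/R)\le1$ on $B_R$, which contains all balls $B(x_i,\rho)$.

Let $F(x)$ be the average of $u$ over $B(x,\rho)$. Then $F(x_i)\ge0.9$ for $i\in S$ and $F(x_i)\le0.5$ for $i\notin S$. Moreover, for every $x$,
$$F(x)=(2\pi)^{-d}\int\hat u(\omega)\Lambda(\rho\|\omega\|)e^{i\langle\omega,x\rangle}d\omega.\tag{8}$$
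The integral converges absolutely because both factors in front of the exponential are in $L^2$.

**Step 3: $F$ has the form (7) on $B_1$.** For $\omega\ne0$ and $s\in[-1,1]$ define
$$E_\omega(s)=\begin{cases}e^{i\|\omega\|s}-\sum_{k=0}^d(i\|\omega\|s)^k/k!&\text{if }\|\omega\|\le d/3,\\ e^{i\|\omega\|s}&\text{otherwise.}\end{cases}$$
Put $\tau=e^{-\rho^2d/20}$, $\Omega=d/(2\rho)$ and $\psi(s)=\tau\Omega\min\{1,\Omega/s\}$. We claim that
$$|\Lambda(\rho\|\omega\|)|\,\max_{|s|\le1}|E_\omega'(s)|\le\psi(\|\omega\|).\tag{9}$$
There are three cases.

- If $\|\omega\|\le d/3$, Taylor's theorem gives $|E_\omega'|\le\|\omega\|^{d+1}/d!\le\frac d3(e/3)^d\le\Omega\tau$.
- If $d/3<\|\omega\|\le\Omega$, then $|E'_\omega|\le\Omega$. By (4), $|\Lambda(\rho\|\omega\|)|\le\exp\big(-\frac{\rho^2d^2}{18(d+2)}\big)\le\tau$ for $d\ge18$.
- If $\|\omega\|>\Omega$, then $|E'_\omega|=\|\omega\|$. By (5), $|\Lambda(\rho\|\omega\|)|\le(0.8\,\Omega/\|\omega\|)^{d/2}\le\tau\Omega^2/\|\omega\|^2$.

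This proves (9).

For $x\in B_1$ and $s_x=\langle\omega,x\rangle/\|\omega\|$ we have
$$E_\omega(s_x)=E_\omega(-1)+\int_{-1}^1E_\omega'(s)\,\mathbf 1\{s_x\ge s\}\,ds.$$
Insert this in (8) and take real parts. The subtracted Taylor polynomials and the constants $E_\omega(-1)$ integrate to a polynomial of degree at most $d$. What remains is an integral of half-space indicators against a signed measure $\nu$.

By (9), Lemma 3.1 and $\int_0^\infty\psi^2=2\tau^2\Omega^3$, the total variation of $\nu$ satisfies
$$\|\nu\|^2\le4\cdot11\,nM^2R\sqrt d\cdot2\tau^2\Omega^3=11\,nM^2R\,d^{7/2}\rho^{-3}e^{-\rho^2d/10}.$$
By (2), this is at most $11\cdot10^{-5}Nd^{-5/2}\le V^2$. Hence $S$ is exceptional. ∎

### A.4. Proof of Corollary 3.1

By scaling we may take $r=0.16$, so that $\rho=0.16t\le0.04$. Let $m=\lfloor\log_5N\rfloor\le d$, and regard $\mathbb R^m$ as a subspace of $\mathbb R^d$. Comparing volumes shows that a maximal $\frac15$-separated subset of the unit ball of $\mathbb R^m$ has at least $5^m$ points. Keep exactly $5^m$ of them, and choose a nonempty proper subset $S$ of their indices with the property in Theorem 3.2.

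Class 1 consists of the points indexed by $S$. Class 2 consists of $N-|S|$ points on the segment from $3e_1$ to $4e_1$. The class distance is at least $2$, and a large multiple of $2-\langle e_1,x\rangle$ is a logit difference satisfying (i).

Given a reliable network of width $n$, let $\tilde h$ be the restriction of $h/\log9$ to $\mathbb R^m$. Then $\tilde h\ge1$ on the balls indexed by $S$. The other balls have distance at least $0.2-\rho\ge r$ from the training set, and so does every point of norm at least $5$. At all these points $|\tilde h|\le\log1.5/\log9<1/2$.

Thus (2) must fail in dimension $m$ with $R=5$ and $M=1$. That is,
$$5n>10^{-5}\rho^3m^{-6}\,5^me^{\rho^2m/10}.$$
The claim follows from $5^m>N/5$ and $0.16^2/(10\log5)>1/700$. ∎

### A.5. Proof of Corollary 3.2

The part of the unit sphere within distance $1/6$ of a given point has normalized area at most $6^{1-d}$, by monotonicity of surface area for convex bodies. For large $d$ there are therefore $N=5^d\le6^{d-1}$ unit vectors $x_i$ at mutual distance at least $1/6$. The training points are their images under
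$$x\mapsto(\tfrac12,\dots,\tfrac12)+d^{-4}x.$$
We work in the coordinate $x$, where the balls have radius $1/200$.

For the first claim we use spherical caps as in [4]. Since $\langle x_i,x_j\rangle\le1-1/72$ for $i\ne j$, the unit $\max\{0,\langle x_i,x\rangle-1+1/144\}$ is at least $1/144-1/200$ on the $i$-th ball and vanishes on the others. A signed sum of these units, multiplied by a large absolute constant, satisfies (i). In the original coordinates its Lipschitz constant is $O(Nd^4)$, which is at most $N^2$ for large $d$.

For the second claim choose $\kappa>0$ with $3\kappa\log5<200^{-2}/10$. For large $d$, condition (2) holds with radius $1/200$, $n\le N^{1+\kappa}$, $M=N^\kappa$ and $R=3$. Theorem 3.2 with $L=N^A$ gives a point $z$ with $|h(z)|>N^\kappa$ and $3\le\|z\|\le CAd^3$.

The distance from $z$ to the data is at least $2$, which bounds their diameter. Its image lies in $[0,1]^d$ for large $d$. The confidence there is at least $1/(1+e^{-M})\ge1-e^{-M}$. ∎

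### A.6. Proof of Theorem 4.1

Put $\rho=tr$. Fix a class with $N_k\ge1$ points, and let $U$ be the union of its balls of radius $\rho$. In Steps 1–3 we construct a scalar shallow ReLU network $g_k$ such that
$$g_k\ge1-\theta\ \text{ on }U,\qquad|g_k|\le2\theta\ \text{ at distance at least $r$ from the class.}\tag{10}$$

**Step 1: the equilibrium measure.** Set
$$\gamma=\frac{\log(N_k/\theta)}{(r-\rho)^2-3\rho^2},\qquad Z=N_ke^{3\gamma\rho^2}.$$
The denominator is at least $3r^2/8$. Hence
$$Z\le N_k(N_k/\theta)^{8t^2},\qquad Ze^{-\gamma(r-\rho)^2}=\theta.$$
Fix once and for all a smooth probability density $q$ supported in $[1,6/5]$, and define
$$\Phi(x)=\int q(\xi)e^{-\gamma\xi^2\|x\|^2}d\xi.$$
Then $e^{-\frac32\gamma\|x\|^2}\le\Phi(x)\le e^{-\gamma\|x\|^2}$.

The energy of a measure $\mu$ is $I(\mu)=\iint\Phi(x-x')\,d\mu(x)\,d\mu(x')$. By compactness, some $\mu_0$ minimizes it among probability measures on $U$. Write $I_0=I(\mu_0)$. For $x\in U$, differentiating $I((1-s)\mu_0+s\delta_x)$ at $s=0$ shows that $(\Phi*\mu_0)(x)\ge I_0$.

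Partition $U$ into $N_k$ Borel sets $U_i$, each contained in a ball of radius $\rho$. Two independent points with the same distribution on such a ball have mean squared distance at most $2\rho^2$. Dropping the nonnegative cross terms and applying Jensen's inequality on each $U_i$, we get
$$I_0\ge e^{-3\gamma\rho^2}\sum_i\mu_0(U_i)^2\ge1/Z.$$

Put $\mu=\mu_0/I_0$ and $G=\Phi*\mu$. Then
$$\mu(U)=I(\mu)=1/I_0\le Z.$$
Moreover $G\ge1$ on $U$. At distance at least $r$ from the class, $0\le G\le Ze^{-\gamma(r-\rho)^2}=\theta$. So (10) follows once we approximate $G$ within $\theta$ uniformly on $\mathbb R^d$.

**Step 2: a representation by hat functions.** Let
$$\Delta(s)=\max\{0,1-|s|\}=\sigma(s+1)-2\sigma(s)+\sigma(s-1).$$
Its Fourier transform $\hat\Delta(\xi)=(2\sin(\xi/2)/\xi)^2$ is at least $0.8$ on the support of $q$. Define the Schwartz function
$$\zeta(s)=\int\frac{q(\xi)}{\hat\Delta(\xi)}\cos(\xi s)\,d\xi.$$
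Then $(\zeta*\Delta)(s)=\int q(\xi)\cos(\xi s)\,d\xi$. For $w\sim\mathcal N(0,2\gamma\,\mathrm{Id})$ this gives $\Phi(x)=\mathbb E_w(\zeta*\Delta)(\langle w,x\rangle)$. Consequently
$$G(x)=\mathbb E_w\int A(w,b)\,\Delta(\langle w,x\rangle-b)\,db,\qquad A(w,b)=\int\zeta(b-\langle w,x'\rangle)\,d\mu(x').\tag{11}$$

The mass of $\mu$ gives $\mathbb E_w\int|A|\,db\le\|\zeta\|_{L^1}Z$. The energy controls the square. Indeed, $\hat\zeta(\xi)=\pi q(|\xi|)/\hat\Delta(\xi)$ on its support, so Plancherel's theorem in $b$ yields
$$\mathbb E_w\int A^2db=\pi\int\frac{q(\xi)^2}{\hat\Delta(\xi)^2}\,\mathbb E_w|\hat\mu(\xi w)|^2d\xi\le C\int q(\xi)\,\mathbb E_w|\hat\mu(\xi w)|^2d\xi=C\,I(\mu).$$
Therefore
$$Y:=\mathbb E_w\int(|A|+A^2)\,db\le CZ.$$
Also $Y\ge1$, by (11) at a point of $U$.

**Step 3: sampling.** Let $P$ be the probability measure on pairs $(w,b)$ with density $(|A|+A^2)/Y$ with respect to the Gaussian law of $w$ and Lebesgue measure in $b$. Put
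$$a(w,b)=\frac{Y\operatorname{sign}A(w,b)}{1+|A(w,b)|}.$$
Then $|a|\le Y$, and for every $x\in\mathbb R^d$,
$$G(x)=\mathbb E_P\big[a\,\Delta(\langle w,x\rangle-b)\big],\qquad\mathbb E_P\big[a^2\,\mathbf 1\{|\langle w,x\rangle-b|<1\}\big]\le2Y.\tag{12}$$
The second bound holds because $a^2$ times the density is at most $Y$, and $b$ ranges over an interval of length $2$.

For $x\in\mathbb R^d$, $0<s\le1$ and $0<v\le Y$ define
$$E^\pm_{x,s,v}=\{(w,b):|\langle w,x\rangle-b|<s,\ \pm a(w,b)>v\}.$$
By (12), $P(E^\pm_{x,s,v})\le\min\{1,2Y/v^2\}$. Furthermore
$$a\,\Delta(\langle w,x\rangle-b)=\int_0^Y\!\!\int_0^1\big(\mathbf 1_{E^+_{x,s,v}}-\mathbf 1_{E^-_{x,s,v}}\big)\,ds\,dv.\tag{13}$$

Each of these sets is the intersection of two half-spaces in $\mathbb R^{d+1}$ with a superlevel set of one of the two fixed functions $\pm a$. The family thus cuts at most $2(2n+1)^{2d+5}$ subsets out of $2n$ points. For $n\ge2$, choose a sample $(w_j,b_j)_{j=1}^n$ satisfying (6), where now $\eta\le Cd\log n/n$, and put
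$$g_k(x)=\frac1n\sum_{j=1}^na(w_j,b_j)\,\Delta(\langle w_j,x\rangle-b_j).$$
Integrating (6) as in (13), and splitting the integral over $v$ at $1$, gives
$$\sup_{x\in\mathbb R^d}|g_k(x)-G(x)|\le4\sqrt\eta\,\big(1+\sqrt{2Y}\log Y\big)+8Y\eta.$$
Since $Y\le CZ$, this is at most $\theta$ for $n=\lceil C'dZ\theta^{-2}\log^3(dZ/\theta)\rceil$ with a large absolute constant $C'$. So $g_k$ satisfies (10) and has $3n$ ReLU units.

**Step 4: the classifier.** Put $g_k=0$ for empty classes, and $f_k=\lambda g_k$ with $\lambda=2\log(K/\epsilon)$. Note that $4\theta\lambda=\epsilon$ and $\theta<1/6$.

A point in a ball of class $k$ has distance at least $2r-\rho\ge r$ from every other class. There, (10) gives $f_k-f_l\ge\lambda(1-3\theta)\ge\log(K/\epsilon)$ for all $l\ne k$. This implies (i).

If $r_{\min}(x)\ge r$, all logits differ by at most $4\theta\lambda=\epsilon$. Hence $e^{-\epsilon}/K\le p_k(x)\le e^\epsilon/K$, which implies (ii).

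Finally, sum the widths over the classes, using $Z\le N_k(N/\theta)^{8t^2}\le(N/\theta)^{3/2}$ and $\sum_kN_k=N$. This gives the stated bound. ∎

### A.7. Proof of Corollary 4.1

The upper bound in (1) is Theorem 4.1 with $K=2$ and $\epsilon=0.1$. The lower bound $Nd$ is Theorem 3.1. If $t^2\ge1/\log N$, the second lower bound follows from Corollary 3.1. Otherwise $N^{t^2/700}\le e$, and it follows from the first.

Write $X=\log(n^*/N)$. Since $d\ge\log N$, the upper bound gives $X\le C\log d+8t^2\log N$. For large $N$, the lower bounds give
$$X\ge\log d\ge\log\log N,\qquad X\ge\frac{t^2\log N}{700}-9\log\log N.$$
Together these imply $t^2\log N\le7000X$. Hence $X=\Theta(\log d+t^2\log N)$. ∎
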